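\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dl}{d\kern-.15em l}
\newcommand{\hd}{\hat d}
\newcommand{\hto}{\xrightarrow{h}}
\newcommand{\eto}{\xrightarrow{e}}
\DeclareMathOperator{\hypo}{hypo}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\LimInn}{LimInn}
\DeclareMathOperator{\LimOut}{LimOut}
\DeclareMathOperator{\argmin}{argmin}

\title{A short convergence proof for distribution function estimation
under stochastic ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

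\begin{document}
\maketitle

\noindent{\bf Abstract.}
Deride, Royset and Urrea discretize the problem of finding, in a ball around
one cumulative distribution function, a monotone function nearest to another.
Under two assumptions, they show that the discrete problems epi-converge and
that cluster points of near minimizers are optimal. We give a short,
self-contained proof that uses neither assumption. It expresses the distance
through a semigroup of shifts. One shift absorbs the discretization error,
and the minimum of two shifts moves a feasible function strictly inside the
ball. The only other ingredient, also used in the original proof, is
approximation by monotone epi-splines. We prove that it holds on all grids,
and that on general box partitions it is necessary as well as sufficient for
epi-convergence.

\medskip
\noindent{\bf Keywords:} hypo-distance, L\'evy metric, epi-convergence,
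epi-splines, cumulative distribution functions.

\section{Introduction}

We consider an estimation problem in which two cumulative distribution
functions (cdfs) $F_0$ and $G_0$ are given on a compact rectangle
$S\subset\R^m$. The estimate should be as near as possible to $F_0$ without
leaving a ball of radius $\delta>0$ around $G_0$. If $\sF$ is the set of
nondecreasing upper semicontinuous (usc) functions from $S$ to $[0,1]$, and
$\hd$ is the hat-distance recalled below, the problem reads
\[
\text{find }\hat F\in\argmin_{F\in\sF}
\bigl\{\hd(F,F_0)\mid \hd(F,G_0)\le\delta\bigr\}.
\]
Deride, Royset and Urrea \cite{DRU} make it finite-dimensional by partitioning
$S$ into boxes, restricting $F$ to be an epi-spline, and replacing $\hd$ by a
bound computed from the corners of the boxes. Their main result
\cite[Thms.~3 and 4]{DRU} has three conclusions: the discrete problems
epi-converge, the discrete ambiguity sets converge, and cluster points of near
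minimizers solve the problem above. It builds on the use of the hypo-distance
for cdfs \cite{RW17}, on epi-splines \cite{RW16}, and on distance estimates
from \cite{VaAn,Roy18}.

The proof in \cite{DRU}, the only one we know of, places $\hd$ between two
discrete bounds and assumes that their gap closes. It also assumes a
Slater-type condition. It then combines a density theorem with results on set
convergence, treating the boundary of the ball separately by a doubly indexed
sequence. Our proof dispenses with the lower discrete bound, both assumptions,
the case distinction and all outside results. It consists of four elementary
facts about shifts (Propositions~\ref{prop:metric}--\ref{prop:round}) and the
triangle inequality.

One point about scope needs care. The original proof relies on the density of
monotone epi-splines in $\sF$, which is asserted after \cite[Cor.~2]{DRU}. We
prove this for grids, the partitions used in the computations of \cite{DRU},
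so that on grids all three conclusions hold unconditionally. For general box
partitions the assertion can fail, and epi-convergence with it. We therefore
state our theorem for all box partitions with the exact condition for
epi-convergence, namely that feasible functions be limits of monotone
epi-splines. No case of the theorems printed in \cite{DRU} is lost; see
Section~\ref{ssec:ass}.

The tools are not new. In this setting the hat-distance is a version of
L\'evy's metric, whose interpretation as a Hausdorff distance is classical
\cite{Rachev}. Writing it through shifts makes it an interleaving distance in
the sense of \cite{dSMS}. The minimum of two shifts is the functional form of
the construction of Hausdorff geodesics by intersecting two enlarged sets, due
to Bryant \cite{Bryant} and Serra \cite{Serra}; see \cite[Sec.~3.1]{MW}, and
compare the interpolation lemma for persistence modules \cite{CdSGO}. Our
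contribution is to show that these tools, with the mesh bound of
Proposition~\ref{prop:mesh}, give the whole convergence theorem.

Section~\ref{sec:prelim} fixes the notation and proves the four facts.
Section~\ref{sec:main} proves convergence and adds an error bound.
Section~\ref{sec:ex}, on which those proofs do not depend, examines the
hypotheses through two examples.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \cite[Sec.~3]{DRU}. The rectangle
$S=\prod_{i=1}^m[\alpha_i,\beta_i]$ is compact, contains $0$, and has
$\alpha_i<\beta_i$. The truncation radius $\rho\ge1$ satisfies
$\|x\|_\infty\le\rho$ on $S$. Both $S$ and $S\times\R$ carry the maximum norm,
and $\B(x,t)$ is the closed ball in $S$. Inequalities and minima are taken
componentwise for vectors and pointwise for functions.

For subsets $\sA^\nu$ of a metric space, $\LimInn\sA^\nu$ consists of the
points $f$ with $\dist(f,\sA^\nu)\to0$, and $\LimOut\sA^\nu$ of those for which
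this holds along a subsequence. The sets \emph{converge} to $\sA$ if both
limits equal $\sA$. Functions $\varphi^\nu$ on the space \emph{epi-converge} to
$\varphi$, written $\varphi^\nu\eto\varphi$, if at each $f$ we have
$\liminf\varphi^\nu(f^\nu)\ge\varphi(f)$ for all sequences $f^\nu\to f$, and
$\limsup\varphi^\nu(f^\nu)\le\varphi(f)$ for at least one, called a
\emph{recovery sequence}.

\subsection{Shifts and the metric}

For $x\in S$ and $t\ge0$, let $x\oplus t:=\min\{x+t\mathbf 1,\beta\}$, the
greatest element of $\B(x,t)$. The \emph{shift} of a nondecreasing usc function
$f:S\to\R$ is
\[
T_tf(x):=f(x\oplus t)+t .
\]
It is again nondecreasing and usc. Since $(x\oplus s)\oplus t=x\oplus(s+t)$,
\begin{equation}\label{eq:rules}
f\le T_tf,\qquad T_sT_t=T_{s+t},\qquad T_t\min\{f,g\}=\min\{T_tf,T_tg\}.
\end{equation}
In particular, $T_t$ preserves order. The \emph{hat-distance} of $f,g\in\sF$ is
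\begin{equation}\label{eq:hat}
\hd(f,g):=\min\{t\ge0\mid f\le T_tg\ \text{ and }\ g\le T_tf\}.
\end{equation}
This is formula (9) of \cite{DRU}: the maxima there are attained at
$x\oplus t$, and truncating values at $\rho\ge1$ has no effect. Because
$t\mapsto T_tf(x)$ is increasing, unbounded and usc, an inequality
$a\le T_tf(x)$ holds for $t$ in a closed half-line. Thus the minimum in
\eqref{eq:hat}, like those in \eqref{eq:dist} and \eqref{eq:eta} below, is
attained, and its constraints hold for all larger $t$.

With $\hypo f:=\{(x,a)\in S\times\R\mid a\le f(x)\}$, the \emph{hypo-distance}
is $\dl:=\int_0^\infty\dl_r\,e^{-r}dr$, where
\[
\dl_r(f,g):=\max\bigl\{|\dist(z,\hypo f)-\dist(z,\hypo g)|\ \big|\
z\in S\times\R,\ \|z\|_\infty\le r\bigr\}.
\]
Hypo-convergence, $f^\nu\hto f$, means $\dl(f^\nu,f)\to0$. The following
identification is known and is quoted in \cite{DRU}; we include a proof.

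\begin{proposition}[Equivalent metrics]\label{prop:metric}
The hat-distance is a metric on $\sF$, and $e^{-\rho}\hd\le\dl\le\hd$.
\end{proposition}

\begin{proof}
The maximum of $f$ on $\B(x,t)$ is $f(x\oplus t)$, so
\begin{equation}\label{eq:dist}
\dist\bigl((x,a),\hypo f\bigr)=\min\{t\ge0\mid a\le T_tf(x)\}.
\end{equation}
For $s=\hd(f,g)$ we have $T_tf\le T_{t+s}g$ and $T_tg\le T_{t+s}f$. Hence
$\dl_r\le\hd$ for all $r$. Conversely, let $r\ge\rho$ and $t=\dl_r(f,g)$. Each
point $(x,f(x))$ has norm at most $r$ and so lies within $t$ of $\hypo g$. By
\eqref{eq:dist}, $f\le T_tg$, and likewise $g\le T_tf$. Thus $\dl_r=\hd$ for
$r\ge\rho$. Integration gives the two bounds, and $\hd$ inherits the triangle
inequality from $\dl_\rho$. The other axioms are clear from \eqref{eq:hat}.
\end{proof}

From now on distances in $\sF$ are measured by $\hd$. Convergence in this
metric is hypo-convergence.

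\subsection{A bound for the discretized distance}

\begin{definition}[Partitions and refinements]
A \emph{box partition} $\cR$ is a finite family of disjoint nonempty open boxes
$R_k=\prod_i(l^k_i,u^k_i)$ whose closures have union $S$. Its \emph{mesh} is
$\max_k\|u^k-l^k\|_\infty$. It is a \emph{grid} if it is a product of
subdivisions, not necessarily uniform, of the intervals $[\alpha_i,\beta_i]$.
Box partitions $\cR^\nu$ form an \emph{infinite refinement} if their meshes
$h^\nu$ tend to $0$.
\end{definition}

In \cite{DRU} refinement is defined locally: given $x$ and $\varepsilon>0$,
there is $\gamma\in(0,\varepsilon)$ such that, for large $\nu$, every box
meeting $\B(x,\gamma)$ lies in $\B(x,\varepsilon)$. This clearly follows from
$h^\nu\to0$. Conversely, finitely many such balls $\B(x,\gamma)$ cover $S$, so
it forces $h^\nu\le2\varepsilon$ for large $\nu$.

The discretized distance associated with $\cR$ \cite[Def.~3]{DRU} is, in our
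notation,
\begin{equation}\label{eq:eta}
\eta^+(f,g):=\min\{t\ge0\mid f(u^k)\le T_tg(l^k)\text{ and }
g(u^k)\le T_tf(l^k)\text{ for all }k\}.
\end{equation}
The first inequality below appears in \cite[Thm.~1]{DRU}. The second takes the
place of the first assumption of that paper, and needs no continuity.

\begin{proposition}[Mesh bound]\label{prop:mesh}
On any box partition of mesh $h$, we have $\hd\le\eta^+\le\hd+h$.
\end{proposition}

\begin{proof}
Each $x\in S$ satisfies $l^k\le x\le u^k$ for some $k$. For $t=\eta^+(f,g)$
this gives
\[
f(x)\le f(u^k)\le T_tg(l^k)\le T_tg(x).
\]
For $t=\hd(f,g)$ and any $k$, the inequality $u^k\le l^k\oplus h$ gives
\[
f(u^k)\le T_hf(l^k)\le T_{t+h}g(l^k).
\]
Both lines also hold with $f$ and $g$ exchanged.
\end{proof}

\subsection{Interpolation between monotone functions}

The next fact takes the place of the Slater-type assumption.

\begin{proposition}[Interpolation]\label{prop:interp}
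Let $f,g\in\sF$ and $s,t\ge0$ satisfy $\hd(f,g)\le s+t$. Then
$w:=\min\{1,T_sf,T_tg\}$ lies in $\sF$, with $\hd(w,f)\le s$ and
$\hd(w,g)\le t$.
\end{proposition}

\begin{proof}
A finite minimum of nondecreasing usc functions is nondecreasing and usc, so
$w\in\sF$. We have $w\le T_sf$ and, by \eqref{eq:rules},
\[
T_sw=\min\{1+s,\ T_{2s}f,\ T_{s+t}g\}\ge f .
\]
Hence $\hd(w,f)\le s$. The other bound is symmetric.
\end{proof}

\subsection{Epi-splines}

\begin{definition}[Monotone epi-splines]
For a box partition $\cR$, let $\sF(\cR)$ be the set of functions in $\sF$ that
are affine on each box. These are the nondecreasing first-order epi-splines of
\cite[Def.~7]{DRU}.
\end{definition}

We use the step function from the proof of \cite[Thm.~2]{DRU}, which goes back
to \cite{RW16}. On a grid, a single shift bounds its error.

\begin{proposition}[Rounding]\label{prop:round}
If $\cR$ is a grid of mesh $h$, then every $f\in\sF$ is within distance $h$ of
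some $\sigma\in\sF(\cR)$.
\end{proposition}

\begin{proof}
Let $u_i(x)$ be the first subdivision point of $[\alpha_i,\beta_i]$ strictly
above $x_i$, or $\beta_i$ if $x_i=\beta_i$. The map $u=(u_1,\dots,u_m)$ is
nondecreasing and constant on each box, and $u(x')\le u(x)$ for all $x'$ near
$x$. So $\sigma:=f\circ u$ is nondecreasing, constant on each box, and usc.
From $x\le u(x)\le x\oplus h$ we get $f\le\sigma\le T_hf$.
\end{proof}

\section{Convergence of the approximating problems}\label{sec:main}

Fix $\delta>0$, an infinite refinement $\{\cR^\nu\}$ by box partitions, and
$F_0,G_0\in\sF$, for instance two cdfs. Write $\sF^\nu:=\sF(\cR^\nu)$, let
$\eta^{+,\nu}$ be \eqref{eq:eta} for $\cR^\nu$, and put
\[
C:=\{f\in\sF\mid\hd(f,G_0)\le\delta\},\qquad
C^\nu:=\{f\in\sF\mid\eta^{+,\nu}(f,G_0)\le\delta\}.
\]

\begin{problem}\label{p:limit}
Minimize $\hd(f,F_0)$ over $f\in C$.
\end{problem}

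\begin{problem}\label{p:disc}
Minimize $\eta^{+,\nu}(f,F_0)$ over $f\in C^\nu\cap\sF^\nu$.
\end{problem}

Let $\varphi$ and $\varphi^\nu$ be the objectives of Problems~\ref{p:limit}
and~\ref{p:disc}, extended to $\sF$ by the value $+\infty$ outside the
respective feasible sets.

\begin{proposition}\label{prop:lower}
We have $\LimOut C^\nu\subset C$. If $f^\nu\hto f$, then
$\liminf\varphi^\nu(f^\nu)\ge\varphi(f)$, and the same holds along
subsequences.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:mesh} gives $C^\nu\subset C$ and $\varphi^\nu\ge\varphi$.
The ball $C$ is closed and $\hd(\cdot,F_0)$ is continuous, so $\varphi$ is
lower semicontinuous.
\end{proof}

\begin{theorem}[Epi-convergence]\label{thm:epi}
The sets $C^\nu$ converge to $C$. If the $\cR^\nu$ are grids, then
$\varphi^\nu\eto\varphi$. For arbitrary box partitions,
$\varphi^\nu\eto\varphi$ if and only if
\begin{equation}\label{eq:D}
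C\subset\LimInn\sF^\nu. \tag{D}
\end{equation}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:mesh} and the triangle inequality, for all $g\in\sF$,
\begin{equation}\label{eq:cont}
f^\nu\hto f\quad\Longrightarrow\quad\eta^{+,\nu}(f^\nu,g)\to\hd(f,g).
\end{equation}
We claim that, for any sets $\sA^\nu\subset\sF$,
\begin{equation}\label{eq:claim}
C\subset\LimInn\sA^\nu\quad\Longrightarrow\quad
C\subset\LimInn(C^\nu\cap\sA^\nu).
\end{equation}
Let $f\in C$ and $0<s\le\delta$. Proposition~\ref{prop:interp} gives $w$ with
$\hd(w,f)\le s$ and $\hd(w,G_0)\le\delta-s$. As $w\in C$, there are
$w^\nu\in\sA^\nu$ with $w^\nu\hto w$. By \eqref{eq:cont}, $w^\nu\in C^\nu$ for
large $\nu$. Hence $\limsup\dist(f,C^\nu\cap\sA^\nu)\le s$, and letting
$s\to0$ proves \eqref{eq:claim}.

With $\sA^\nu=\sF$, the claim and Proposition~\ref{prop:lower} show that
$C^\nu$ converges to $C$.

Suppose that \eqref{eq:D} holds, as it does for grids by
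Proposition~\ref{prop:round}. With $\sA^\nu=\sF^\nu$, the claim gives for each
$f\in C$ a sequence $f^\nu\hto f$ that eventually lies in $C^\nu\cap\sF^\nu$.
By \eqref{eq:cont}, $\varphi^\nu(f^\nu)\to\varphi(f)$. For $f\notin C$ the
constant sequence is a recovery sequence. With Proposition~\ref{prop:lower},
this proves $\varphi^\nu\eto\varphi$. Conversely, a recovery sequence for
$f\in C$ eventually has finite values and so lies in $\sF^\nu$, which gives
\eqref{eq:D}.
\end{proof}

The passage to minimizers is the usual one \cite[Ch.~7E]{VaAn}. We write
$\varepsilon\text{-}\argmin\varphi^\nu$ for the set where
$\varphi^\nu\le\inf\varphi^\nu+\varepsilon$.

\begin{theorem}[Near minimizers]\label{thm:min}
Suppose that the $\cR^\nu$ are grids or, more generally, that \eqref{eq:D}
holds. If $0\le\varepsilon^\nu\to0$, then
\[
\LimOut\bigl(\varepsilon^\nu\text{-}\argmin\varphi^\nu\bigr)
\subset\argmin\varphi .
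\]
\end{theorem}

\begin{proof}
Let $f^\nu\in\varepsilon^\nu\text{-}\argmin\varphi^\nu$ tend to $f$ along a
subsequence. Given $g\in\sF$, take a recovery sequence $g^\nu$. Along that
subsequence,
\[
\varphi(f)\le\liminf\varphi^\nu(f^\nu)
\le\limsup\bigl(\varphi^\nu(g^\nu)+\varepsilon^\nu\bigr)\le\varphi(g).
\]
The choice $g=G_0$ shows that $\varphi(f)$ is finite.
\end{proof}

This completes the convergence proof. The same propositions also give existence
and an error bound.

\begin{corollary}[Optimal values]
Let $v:=\max\{0,\hd(F_0,G_0)-\delta\}$. Problem~\ref{p:limit} has optimal value
$v$ and is solved by $\min\{1,T_vF_0,T_\delta G_0\}$. If $\cR^\nu$ is a grid
and $2h^\nu\le\delta$, then $v\le\inf\varphi^\nu\le v+4h^\nu$.
\end{corollary}

\begin{proof}
The triangle inequality gives $\varphi\ge v$, and hence $\varphi^\nu\ge v$.
Proposition~\ref{prop:interp} for $F_0,G_0$ with $(s,t)=(v,\delta)$ proves the
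first assertion. For the second, take $(s,t)=(v+2h^\nu,\delta-2h^\nu)$ and
round the resulting $w$ to $\sigma\in\sF^\nu$. Rounding and passing from $\hd$
to $\eta^{+,\nu}$ each cost at most $h^\nu$. So
$\eta^{+,\nu}(\sigma,G_0)\le\delta$ and
$\eta^{+,\nu}(\sigma,F_0)\le v+4h^\nu$.
\end{proof}

\section{Examples}\label{sec:ex}

The first example compares our hypotheses with those printed in \cite{DRU}. The
second shows that \eqref{eq:D} is not automatic.

\subsection{A jump on the upper faces}\label{ssec:ass}

Assumption~2 of \cite{DRU} asks that every $f$ with $\hd(f,G_0)=\delta$ be a
limit of functions at distance less than $\delta$ from $G_0$. By
Proposition~\ref{prop:interp}, it always holds.

Assumption~1 involves the quantity $\eta^{-,\nu}$ obtained by replacing $u^k$
with $l^k$ in \eqref{eq:eta}. It asks that
\begin{equation}\label{eq:A1}
\limsup\bigl(\eta^{+,\nu}(f^\nu,F_0)-\eta^{-,\nu}(f^\nu,F_0)\bigr)\le0
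\end{equation}
for all $f,F_0\in\sF$ and all $f^\nu\hto f$. To test it, let $f$ equal $1$ on
the upper faces $U:=\{x\in S\mid x_i=\beta_i\text{ for some }i\}$ and equal
$F_0$ elsewhere. Then $f\in\sF$. No lower corner $l^k$ lies in $U$, so
$\eta^{-,\nu}(f,F_0)=0$, whereas $\eta^{+,\nu}(f,F_0)\ge\hd(f,F_0)$. Thus
\eqref{eq:A1} for the constant sequence $f^\nu=f$ forces $F_0=1$ on $U$.

Read literally, with $F_0$ ranging over $\sF$, the assumption is therefore
never satisfied. Suppose instead that it is imposed only for the given cdf
$F_0$. If $m=1$, every box partition is a grid and our theorems apply. If
$m\ge2$, the point obtained from $\beta$ by lowering its $i$th coordinate to
$\alpha_i$ lies in $U$, so the distribution gives full mass to
$\{x_i=\alpha_i\}$ for each $i$. This leaves only $F_0\equiv1$, and for that
cdf the next example shows that epi-convergence can fail. Hence, under either
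reading, Theorems~\ref{thm:epi} and~\ref{thm:min} cover every case in which the
conclusions of \cite{DRU} are true.

\subsection{A staggered refinement}

Let $S=[0,1]^2$, let $\chi$ be the function on $[0,1]$ equal to $1$ on
$[\frac12,1]$ and $0$ elsewhere, and let $F(x):=\chi(x_1)$, the cdf of the point
mass at $(\frac12,0)$. We construct an infinite refinement for which
$F\notin\LimOut\sF^\nu$.

In $L^1[0,1]$, let $A$ be the space of affine functions, so that
$c:=\dist_{L^1}(\chi,A)>0$. Let $V_n$ be the space of functions that are affine
on each of $n$ equal subintervals. The subdivisions for $\nu$ and $\nu+1$ share
no interior subdivision point, so $V_\nu\cap V_{\nu+1}=A$. On the
finite-dimensional space $V_\nu\times V_{\nu+1}$, the seminorm
$(p,q)\mapsto\dist_{L^1}(p,A)$ therefore vanishes on the kernel of
$(p,q)\mapsto p-q$. Hence there is an integer $K_\nu\ge1$ with
\[
\dist_{L^1}(p,A)\le K_\nu\|p-q\|_1
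\qquad\text{for all }p\in V_\nu,\ q\in V_{\nu+1}.
\]
Put $M=\nu K_\nu$. Cut $S$ into $4M$ equal horizontal strips, and cut these
alternately into $\nu$ and $\nu+1$ boxes of equal width. This partition
$\cR^\nu$ has mesh $1/\nu$.

Let $\sigma\in\sF^\nu$. Its restrictions to the midlines of the upper $2M$
strips form a chain $0\le p_1\le q_1\le\dots\le p_M\le q_M\le1$ with
$p_j\in V_\nu$ and $q_j\in V_{\nu+1}$. Some $j$ has $\|q_j-p_j\|_1\le1/M$, and
then $\dist_{L^1}(p_j,A)\le1/\nu$.

Now put $t=\hd(\sigma,F)$ and suppose that $t\le\frac12$. From
$\sigma\le T_tF$ we get $p_j\le t$ on $[0,\frac12-t)$. From
$1=F(\frac12,0)\le\sigma(\frac12+t,t)+t$ and monotonicity we get $p_j\ge1-t$ on
$[\frac12+t,1]$. So $\|p_j-\chi\|_1\le3t$, a bound that is trivial when
$t>\frac12$. It follows that
\[
3\,\hd(\sigma,F)\ge c-1/\nu\qquad\text{for all }\sigma\in\sF^\nu,
\]
and so $F\notin\LimOut\sF^\nu$.

For $\delta=1$ we have $C=C^\nu=\sF$. On this refinement, \eqref{eq:D} and
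epi-convergence then fail for every choice of $F_0$ and $G_0$, so no regularity
of these two functions can replace \eqref{eq:D}. If moreover $F_0=F$, then $F$
is the only solution of Problem~\ref{p:limit}, and no cluster point of near
minimizers of Problem~\ref{p:disc} is optimal.

\end{document}
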